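# Optimization of a Convex Program with a Sparse Polynomial Perturbation of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be a polynomial with $m$ monomials that involves only $k$ of the $n$ variables. We show that a convex function plus $p$ can be minimized over a convex body $K\subseteq\mathbb R^n$, to within $\epsilon$ times the range of $p$ on $K$, by solving $(k+m)^{O(k)}\epsilon^{-k/2}\log^{4k}(2/\epsilon)$ convex programs. This bound does not depend on the degree of $p$, its coefficients or $K$. It also holds when $p$ is a signed combination of $m$ arbitrary Gaussians in $k$ variables. We assume exact real arithmetic and exact solution of convex programs. The main step is a partition of the body into that many convex pieces, on each of which $p$ is nearly affine.

Keywords: nonlinear programming, approximation algorithms, sparse polynomials, Markov inequality

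## 1 Introduction

We give an algorithm for minimizing $f+p$ over a convex body $K\subseteq\mathbb R^n$, where $f$ is convex and $p$ is a function of $k$ of the variables of the form

$$p(y)=\sum_{j=1}^m c_ju_j(y),\qquad u_j(y)=e^{-g_j(y)}\prod_{l=1}^M\ell_l(y)^{\alpha_{jl}}. \tag{1}$$

The $c_j$ are real numbers of any sign, the $\ell_l$ are affine, the $\alpha_{jl}$ are nonnegative integers, and the $g_j$ are convex polynomials of degree at most two. Polynomials with $m$ monomials have $M=k$ and $g_j=0$. Signed Gaussian mixtures and real exponential sums have $M=0$.

Write $\operatorname{range}_K(p)=\sup_Kp-\inf_Kp$. For $0<\epsilon\le1$ the algorithm finds $x\in K$ with

$$f(x)+p(x)\le\min_K(f+p)+\epsilon\operatorname{range}_K(p).$$

The number of convex programs it solves is at most

$$N(\epsilon)=(k+m+M)^{O(k)}\left(\frac{\log^4(2/\epsilon)}{\sqrt\epsilon}\right)^k. \tag{2}$$

Kannan and Rademacher [10], following Vavasis's work on quadratics [17], obtained this guarantee for polynomials of degree $d$ with $(O(kd^2/\sqrt\epsilon))^k$ convex programs. They asked for larger classes of perturbations. Their bound is exponential in the length of the exponents, even for a binomial. For fixed $k$, bound (2) is polynomial whenever theirs is, although theirs is smaller for dense polynomials. As they do, we treat convex programs as solved exactly.

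The method of [10] rests on Markov's inequality, which has no degree-free form: consider $y^d$ on $[0,1]$. A sparse polynomial can have spikes of unrelated widths and orientations. Its terms can also exceed its range by any factor, as with $y_1^d-y_2^d$ on a thin body around the diagonal. A term that is far below its own maximum therefore cannot simply be dropped. We prove that the terms split into groups, such that cancellation between groups is bounded and each group is negligible outside an explicit ellipsoid (Theorem 5).

The resulting partition also gives an approximate multivariate form of Descartes' rule of signs. In fixed dimension, a polynomial with $m$ monomials has only polynomially many peaks of relative height $\epsilon$ above any given level (Corollary 9).

Other approximation schemes in fixed dimension [7, 9] also depend polynomially on the degree, as do the optimal norming sets of [6]. The scheme of [2] allows many variables but fixes the degree. Pébay, Rojas and Thompson [16] optimize polynomials of large degree with at most $k+2$ monomials over the positive orthant.

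For exponential sums, Borwein and Erdélyi [3] proved an exponent-free Bernstein inequality in the interior of an interval. Kroó [14] constructed norming sets for such sums on polytopes, with a logarithmic dependence on the exponents.

Our proof borrows two ideas. One is the Wronskian method of Voorhoeve and van der Poorten [18], as used by Koiran, Portier and Tavenas [12]. The other is Nazarov's device of removing one term at a time, with estimates outside a set of small measure [15].

## 2 Preliminaries

We assume that no $\ell_l$ is identically zero. After adding a term, we also assume that some $u_j$ is the constant 1. Put $\nu=k+m+M+10$. All implied constants are absolute. When a convex body is cut by hyperplanes, its *cells* are the resulting closed parts with nonempty interior. They cover the body.

We round convex bodies with the barycentric spanners of Awerbuch and Kleinberg.

**Lemma 1** ([1]). *Let $P\subseteq\mathbb R^k$ be a convex body. With $O(k^2\log 2k)$ optimizations of affine functions over $P$ one finds a simplex with vertices in $P$, called a spanner, in which every point of $P$ has barycentric coordinates in $[-2,2]$.*

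*Proof.* Pick $v_0\in P$ and let $a_0=1$. For $i=1,\dots,k$, take a nonzero affine function $a_i$ that vanishes at $v_0,\dots,v_{i-1}$. Let $v_i$ maximize $|a_i|$ on $P$, and scale so that $a_i(v_i)=1$. (A zero maximum would show that $P$ has empty interior.) Then $\det(a_i(v_j))=1$, while any $k+1$ points of $P$ give a determinant of absolute value at most $(k+1)!$. As long as some point has a barycentric coordinate outside $[-2,2]$, exchange it with the corresponding vertex. Each exchange at least doubles the absolute value of the determinant. $\square$

In *spanner coordinates*, where $v_0=0$ and $v_i=e_i$, the body contains a ball of radius $1/(2k)$ and lies in $[-2,2]^k$. A function that is within $\delta$ of some affine function on $P$ is within $(2k+3)\delta$ of its affine interpolant at the $v_i$.

Markov's inequality states that $\max_{[0,1]}|\Psi'|\le2d^2\max_{[0,1]}|\Psi|$ for a univariate polynomial $\Psi$ of degree $d$. We also need the following inequality.

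**Theorem 2** (Brudnyi and Ganzburg [4]). *Let $V\subseteq\mathbb R^r$ be a convex body, $E\subseteq V$ a set of positive measure, and $\Psi$ a polynomial of degree at most $d$. Then*

$$\sup_V|\Psi|\le\left(\frac{4r\operatorname{vol}V}{\operatorname{vol}E}\right)^d\sup_E|\Psi|.$$

**Terms on a line.** The restriction of (1) to a line has the same form in one variable $s$. In this setting we always assume $\ell_l>0$ on $[0,1]$, and we write $Q=\prod_l\ell_l$ and $\phi_j'=u_j'/u_j$. Each $u_j$ is entire, and $Q\phi_j'$ is a polynomial of degree at most $M+1$.

Call a set $F$ of indices *independent* if its terms $u_F$ are linearly independent. With $W$ denoting the Wronskian, $D_Fv=W(u_F,v)/W(u_F)$ is then the monic differential operator whose kernel is their span. If $j\notin F$ and $F\cup\{j\}$ is independent, comparing kernels gives the classical factorization

$$D_{F\cup\{j\}}=\Big(\frac d{ds}-r_{F,j}\Big)D_F,\qquad r_{F,j}=\phi_j'+\frac{R_{F,j}'}{R_{F,j}},\qquad R_{F,j}=\frac{D_Fu_j}{u_j}. \tag{3}$$

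By induction, $u_j^{(i)}/u_j$ is a polynomial of degree at most $i(M+1)$ divided by $Q^i$. Expanding the Wronskians shows that $R_{F,j}$ is rational, with at most $(M+1)m^2\le\nu^3$ zeros and poles in $\mathbb C$, counted with multiplicity. Hence

$$|r_{F,j}(s)-\phi_j'(s)|\le\nu^{10}\quad\text{if $s$ is at distance at least $\nu^{-7}$ from these points.} \tag{4}$$

**Lemma 3.** *Let $v=\sum_jR_ju_j$, where the $R_j$ are real rational functions of degree at most $2\nu^3$. For all $t,\kappa>0$, the set of $s\in[0,1]$ with $|v(s)|\le t$ and $|v'(s)|\ge\kappa t$ has measure at most $\nu^{O(1)}/\kappa$.*

*Proof.* We may assume $v'\not\equiv0$. Choose a basis from the functions $(R_j'+R_j\phi_j')u_j$, whose sum is $v'$. As above, each initial Wronskian of this basis is a product of terms times a nonzero rational function of degree $\nu^{O(1)}$. Consider an interval on which the basis has no poles and these Wronskians have no zeros. Factorization as in (3) and Rolle's theorem show that $v'$ has at most $m-1$ zeros there (see [18, 12]).

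So $[0,1]$ splits into $\nu^{O(1)}$ intervals, inside each of which $v$ is continuous and monotone. On each of them, the integral of $|v'|$ over $\{|v|\le t\}$ is at most $2t$. $\square$

## 3 Optimizing a Convex Program with a Sparse Perturbation

Let $K\subseteq\mathbb R^n$ be a convex body, let $f:\mathbb R^n\to\mathbb R$ be convex, and let $\operatorname{proj}$ be the projection onto the $k$ variables of $p$. The problem is

$$\min\ f(x)+p(\operatorname{proj}x)\quad\text{subject to }x\in K. \tag{P}$$

The algorithm attaches an ellipsoid to each term. Fix a cell $Y$ of $\operatorname{proj}(K)$ cut by the hyperplanes $\ell_l=0$. After changing signs, all $\ell_l$ are positive in the interior of $Y$. Let $T=\nu^{C_1}$, where $C_1$ is a sufficiently large absolute constant. Define the concave functions

$$\phi_j=\log u_j,\qquad\Phi_j=\phi_j+T^3\sum_l\log\ell_l.$$

Let $z_j$ maximize $\Phi_j$ on $Y$, and define the seminorm

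$$\|h\|_j^2=(\nabla\Phi_j(z_j)^Th)^2-h^T\nabla^2\Phi_j(z_j)h.$$

With a second sufficiently large absolute constant $C_2$, put

$$\delta=\frac{\epsilon}{8k+12},\qquad\rho=16\Big(T^7+\log\frac m\delta\Big),\qquad\eta=\frac{\sqrt\delta}{\nu^{C_2}\rho^4}.$$

**Algorithm 1**

1. Cut $\operatorname{proj}(K)$ by the hyperplanes $\ell_l=0$. Perform Steps 2 to 4 for each cell $Y$.
2. For each $j$, compute $z_j$ and linear forms $\lambda_{j1},\dots,\lambda_{jk}$ with $\|h\|_j^2=\sum_i\lambda_{ji}(h)^2$. Cut $Y$ by all the hyperplanes $\lambda_{ji}(y-z_j)=\pm\rho$.
3. Cut each resulting cell $P$ by a grid of side $\eta$ in its spanner coordinates. Call the new cells *pieces*.
4. For each piece $C$, let $L_C$ be the affine interpolant of $p$ at the vertices of a spanner of $C$. Compute a minimizer $x_C$ of $f(x)+L_C(\operatorname{proj}x)$ over $K\cap\operatorname{proj}^{-1}(C)$.
5. Output the point $x_C$ with the least value of $f+p$.

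Every convex program here is over $K$ intersected with halfspaces. Its objective is affine, or $f$ plus an affine function, or one of the $-\Phi_j$.

**Theorem 4.** *Let $p$ have the form (1) and let $0<\epsilon\le1$. Algorithm 1 partitions $\operatorname{proj}(K)$ into at most $N(\epsilon)$ convex pieces, which do not depend on $f$ or on the coefficients $c_j$. On each piece $C$,*

$$|p-L_C|\le\tfrac\epsilon2\operatorname{range}_K(p). \tag{5}$$

*The value of the output is within $\epsilon\operatorname{range}_K(p)$ of the optimum of (P). The numbers of convex programs and of evaluations of $p$ also satisfy bound (2).*

*Proof.* We use Theorem 5 and Lemma 8, both proved below. By changing the constant term and scaling, we may assume $\operatorname{range}_K(p)=1$ and $|p|\le1$ on $\operatorname{proj}(K)$.

Fix a cell $P$ from Step 2. For each $j$, either $\|y-z_j\|_j\le\sqrt k\rho$ throughout $P$, or $\|y-z_j\|_j\ge\rho$ throughout $P$. Call a group of Theorem 5 *active* if the first alternative holds for all its members. By that theorem, each other group contributes at most $\delta/m$ on $P$. So the sum $q$ of the active groups satisfies $|p-q|\le\delta$ and $|q|\le2$ on $P$.

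We next bound the Hessian of $q$. Take $x,y$ in the interior of $P$, and let $h=y-x$ and $\xi(s)=x+sh$. For $j$ in an active group put $w_l(s)=\ell_l(\xi(s))/\ell_l(z_j)-1$. Let $s_l$ be the zero of $\ell_l(\xi(s))$, omitting those $\ell_l$ that are constant on the line. The identity $1/(1+w)=1-w+w^2/(1+w)$ gives

$$\frac d{ds}\phi_j(\xi(s))=\nabla\phi_j(z_j)^Th+(\xi(s)-z_j)^T\nabla^2\phi_j(z_j)h+\sum_l\frac{\alpha_{jl}w_l(s)^2}{s-s_l}.$$

Let $s$ be complex with $|s|\le8$. By Cauchy–Schwarz, the first term has modulus at most $(1+\sqrt{MT^3})\|h\|_j$. The second term and $\sum_l\alpha_{jl}|w_l(s)|^2$ are both $O(k\rho^2)$. Thus Lemma 8 applies to $q(\xi(s))$ with $A=\nu^{O(1)}\rho^2$, and

$$|(y-x)^T\nabla^2q(x)(y-x)|\le\nu^{O(1)}\rho^8.$$

By continuity this holds for all $x,y\in P$. Pass to spanner coordinates and take second differences in $y$ within the inscribed ball of radius $1/(2k)$. This gives $\|\nabla^2q(x)\|\le\nu^{O(1)}\rho^8$ on $P$.

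For large $C_2$, Taylor's theorem now shows that $q$ is within $\delta$ of an affine function on each piece of $P$. So $p$ is within $2\delta$ of an affine function, and within $2\delta(2k+3)=\epsilon/2$ of $L_C$. This proves (5). Applying (5) twice on a piece that contains the projection of an optimum proves the guarantee for the output.

Steps 1 and 2 produce at most $(M+1)^k(2km+1)^k$ cells. Each has $O(1/\eta)^k$ pieces, and $\rho\le\nu^{O(1)}\log(2/\epsilon)$. This gives (2). The cells of Steps 1 and 2 are listed by inserting hyperplanes one at a time, with two affine optimizations to test whether a hyperplane splits a cell. Lemma 1 handles each grid cube. $\square$

### 3.1 Localization of the terms

For a set $J$ of indices let $p_J=\sum_{j\in J}c_ju_j$.

**Theorem 5.** *Let $Y$ be a cell from Step 1. The indices $1,\dots,m$ can be partitioned into groups, independently of the coefficients, so that for every group $J$, every $j\in J$ and every $x\in Y$,*

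$$|p_J(x)|\le\exp\Big(T^7-\frac{\|x-z_j\|_j}{16}\Big)\sup_Y|p|.$$

*Proof.* Assume $\sup_Y|p|\le1$. The univariate input to the proof is Lemma 7 below.

*The groups.* The function $d_j=\Phi_j(z_j)-\Phi_j$ is convex and nonnegative on $Y$. Let $Y_j=\{x\in Y:d_j(x)\le T\}$. Join $i$ and $j$ if

$$\sup_Y|\min(d_i,T)-\min(d_j,T)|\le\frac T{4m}.$$

The groups are the connected components of this graph. Within a group, the supremum is at most $T/4$. We claim that

$$\operatorname{range}_{Y_j}(\phi_i-\phi_j)>\frac T{4m}\quad\text{if $i$ and $j$ are in different groups.} \tag{6}$$

Otherwise $d_i-d_j$ has range at most $T/(4m)$ on $Y_j$. For $x\in Y\setminus Y_j$, the segment from $z_j$ to $x$ contains a point $x'$ with $d_j(x')=T$. There $d_i(x')\ge d_i(z_j)+T-T/(4m)$, so convexity gives $d_i(x)\ge T-T/(4m)$. In particular $z_i\in Y_j$. Now $d_i-d_j$ is nonpositive at $z_i$ and nonnegative at $z_j$, so $|d_i-d_j|\le T/(4m)$ on $Y_j$. Hence $i$ and $j$ are joined, which proves (6).

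*The core of a group.* Writing $h_l=\ell_l(z_j+h)/\ell_l(z_j)-1$, we have

$$d_j(z_j+h)=-\nabla\Phi_j(z_j)^Th+\tfrac12h^T\nabla^2g_j\,h+\sum_l(\alpha_{jl}+T^3)\big(h_l-\log(1+h_l)\big).$$

All summands are nonnegative when $z_j+h\in Y$. Since $t-\log(1+t)\ge\min(t^2,|t|)/4$, every point $z_j+h\in Y_j$ satisfies

$$|h_l|\le\frac2T,\qquad|\nabla\Phi_j(z_j)^Th|\le T,\qquad|h^T\nabla^2\Phi_j(z_j)h|\le4T,\qquad\|h\|_j\le2T. \tag{7}$$

Fix a group $J$ and any member $j_0$. Put $z=z_{j_0}$ and

$$U=\{x\in Y:(x+z)/2\in Y_j\text{ for all }j\in J\}.$$

For $j\in J$ we have $d_j(z)\le T/4$. If $x\in Y_j$, then $d_j\le5T/8$ at $(x+z)/2$, and so $d_{j'}\le7T/8$ there for every $j'\in J$. Thus $U$ is a convex body, and $Y_j\subseteq U\subseteq2Y_j-z$ for all $j\in J$.

By (7), each $\ell_l$ varies by a factor $1+O(1/T)$ on $U$. The exponents are nonnegative and the $g_i$ are convex. Therefore, for *every* index $i$ and every $x\in U$, we have the comparison of quadratic forms

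$$(1-O(1/T))\,(-\nabla^2\phi_i(z))\preceq-\nabla^2\phi_i(x)\preceq(1+O(1/T))\,(-\nabla^2\phi_i(z)). \tag{8}$$

For $j\in J$, $x\in U$ and $h\in U-U$, (7) and (8) give

$$|h^T\nabla^2\phi_j(x)h|=O(T),\qquad|\nabla\phi_j(x)^Th|=O(T+MT^2). \tag{9}$$

The sum of these two quantities is at most $T^3$.

*A bound on the core.* Fix $x\in U$. We look for a chord ending at $x$ along which $J$ is separated from all other terms.

Let $i\notin J$ and $j\in J$. Let $\psi=\phi_i-\phi_j$, let $\psi_0$ be its quadratic Taylor polynomial at $z$, and let $\omega=\operatorname{range}_U(\psi_0)$. Second differences give $|h^T\nabla^2\psi_0h|\le8\omega$ for $h\in U-U$. With (9), this yields $|h^T\nabla^2\phi_i(z)h|=O(T+\omega)$. By (8) and Cauchy–Schwarz,

$$|(\nabla\psi-\nabla\psi_0)(\xi)^Th|=O(1+\omega/T)\qquad(\xi\in U,\ h\in U-U). \tag{10}$$

Together with (6), this implies $\omega\ge T/(8m)$. The error in (10) is therefore $O(m\omega/T)$.

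The function $\Psi(y,s)=\frac d{ds}\psi_0(y+s(x-y))$ is a polynomial of degree at most 3. Its maximum modulus on $U\times[0,1]$ is at least $\omega/2$. By Theorem 2, $|\Psi|\ge\nu^{-12}\omega/2$ outside a set of relative measure at most $4(k+1)\nu^{-4}\le1/(2m^2)$. Outside that set,

$$\Big|\frac d{ds}\psi(y+s(x-y))\Big|\ge\omega\Big(\frac{\nu^{-12}}2-O\Big(\frac mT\Big)\Big)\ge\nu^{11},$$

provided $C_1$ is large. By a union bound and Fubini's theorem, there is a $y\in U$ for which this holds for all pairs $(i,j)$ on a set of $s$ of measure at least $1/2$. Apply Lemma 7 on the line $y+s(x-y)$, with $A=T^3$ and $S=1$. It gives

$$|p_J(x)|\le e^{O(T^3)}\qquad(x\in U). \tag{11}$$

In view of (7), this proves the required bound for $x\in Y_{j_0}$.

*Decay.* Let $x\notin Y_{j_0}$ be in the interior of $Y$. Write $x=z+Sh$, where $S>1$ and $d_{j_0}(z+h)=T$. By (11), we can apply Lemma 7 to $e^{-O(T^3)}p_J$ on the line $z+sh$, with $I=\emptyset$ and $A=T^3$. This gives

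$$\log|p_J(x)|\le S\mu+O(T^3+\nu^4\log S),\qquad\mu=\max_{j\in J}\nabla\phi_j(z+h)^Th.$$

By (9), $\mu\le T^3$.

Suppose $S\ge T^3$. Since $\ell_l(x)>0$, we have $\ell_l(z+h)/\ell_l(z)>1-1/S$. For $j\in J$ we also have $d_j(z+h)-d_j(z)\ge T/2$. Therefore

$$\phi_j(z+h)-\phi_j(z)\le-\frac T2+\frac{2MT^3}S\le-\frac T4,$$

and concavity gives $\mu\le-T/4$.

For all $S>1$ we conclude that $\log|p_J(x)|\le O(T^6)-TS/8$. By (7), $\|x-z\|_{j_0}\le2TS$. This proves the bound for $j_0$ in the interior of $Y$, and continuity extends it to the boundary. The member $j_0$ was arbitrary. $\square$

### 3.2 Three univariate inequalities

We use the notation of Section 2 for terms on a line. The first lemma bounds a partial sum in terms of the whole sum. It places no upper bound on the derivatives of the terms in $I$, and it requires no separation within $I$ or within $J$.

**Lemma 6.** *Let $I,J$ be disjoint index sets with $J\neq\emptyset$. Let $q=q_I+q_J$, where $q_I$ and $q_J$ are real combinations of the corresponding terms, and suppose $|q|\le1$ on $[0,1]$. Let $A\ge\nu$. Suppose that on a set $E\subseteq[0,1]$ of measure at least $1/2$ we have $|\phi_j'|\le A$ for $j\in J$, and*

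$$|\phi_i'-\phi_j'|\ge\nu^{11}\qquad(i\in I,\ j\in J). \tag{12}$$

*Then there are a set $Z\subset\mathbb C$ of at most $2\nu^4$ points, containing the zeros of $Q$, and a point $s_0\in(0,1)$ with the following properties.*

*(a) The line $\operatorname{Re}s=s_0$ is at distance at least $\nu^{-7}$ from $Z$.*

*(b) Let $0<\gamma\le1\le L$. If a path $\Gamma$ from $s_0$ to $s_1$ consists of at most three segments, has length at most $L$, and stays at distance at least $\gamma$ from $Z$, then*

$$\log|q_J(s_1)|\le\int_\Gamma\max_{j\in J}\operatorname{Re}(\phi_j'(s)\,ds)+O\big(\nu^4\log(AL/\gamma)\big).$$

*Proof.* Rewriting $q_I$ and $q_J$ in bases, we may assume that $I=\{i_1,\dots,i_{a_0}\}$ and $J=\{j_1,\dots,j_{b_0}\}$ are each independent. Put $F(a,b)=\{i_1,\dots,i_a,j_1,\dots,j_b\}$.

All these sets are independent. Otherwise take a minimal dependent $F(a,b)$. Then $F(a,b-1)$ and $F(a-1,b)$ have the same span, so $r_{F,i_a}=r_{F,j_b}$ for $F=F(a-1,b-1)$. This contradicts (4) and (12) at most points of $E$.

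Let $\mu_a=\phi_{i_a}'-\phi_{j_1}'$. Consider the zeros and poles of $Q$, of the $\mu_a$, and of all the functions $R_{F(a,b),i_{a+1}}$ and $R_{F(a,b),j_{b+1}}$. There are at most $2\nu^5$ of them. Remove from $E$ the points within $\nu^{-7}$ of their real parts, a set of measure at most $1/8$. On the remainder, (4) holds for all these $R$, and $\sum_a|\mu_a'/\mu_a|\le\nu^{10}$. Define

$$v_{a,b}=\frac{D_{F(a,b)}\,q}{\mu_1\cdots\mu_a},\qquad w_{a,b}=\frac{D_{F(a,b)}\,q_J}{\mu_1\cdots\mu_a}.$$

First follow the chain $v_{0,0}=q,\ v_{1,0},\dots,v_{a_0,0},\ v_{a_0,1},\dots,v_{a_0,b_0}$. On the remaining set, $|\mu_a|\ge1$ and $|\phi_{i_a}'|\le|\mu_a|+A$. So by (3), consecutive members $v,\tilde v$ of the chain satisfy

$$|\tilde v|\le|v'|+(1+A+2\nu^{10})|v|.$$

Each member has the form required in Lemma 3. Thus, if $|v|\le t$ on the current set, then $|v'|\le\nu^{O(1)}t$ after removing a further set of measure at most $1/(8m)$. The chain has at most $m$ steps. We are left with a point $s_0\in(0,1)$ at which $|v_{a_0,b}(s_0)|\le A^{O(m)}$ for all $b$.

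We now transfer this bound to the $w_{a,b}$. For $F=F(a,b)$, subtracting two instances of (3) gives

$$(r_{F,j_{b+1}}-r_{F,i_{a+1}})\,w_{a,b}=\mu_{a+1}w_{a+1,b}-w_{a,b+1}.$$

Evaluate at $s_0$ and put $\Delta=|\phi_{i_{a+1}}'-\phi_{j_{b+1}}'|\ge\nu^{11}$. The factor on the left has modulus at least $\Delta/2$, while $|\mu_{a+1}|\le\Delta+2A$. Hence

$$|w_{a,b}(s_0)|\le(2+A)|w_{a+1,b}(s_0)|+|w_{a,b+1}(s_0)|.$$

The boundary values are $w_{a,b_0}=0$ and $w_{a_0,b}=v_{a_0,b}$. Backward induction gives $|w_{0,b}(s_0)|\le A^{O(m)}$ for all $b$.

Finally, write $w_b=w_{0,b}$ and $r_b=r_{F(0,b),j_{b+1}}$. Then

$$w_0=q_J,\qquad w_b'=r_bw_b+w_{b+1},\qquad w_{b_0}=0.$$

Let $Z$ list, with multiplicity, the zeros of $Q$ and the zeros and poles of the $R_{F(0,b),j_{b+1}}$. This list has at most $2\nu^4$ entries and satisfies (a). The system is holomorphic off $Z$.

Let $G$ be the running integral of $\max_b\operatorname{Re}(r_b\,ds)$ along $\Gamma$. With respect to arc length, $e^{-G}|w_b|$ grows at rate at most $e^{-G}|w_{b+1}|$. So $|q_J(s_1)|\le A^{O(m)}(1+L)^me^{G(s_1)}$. By (3), $|r_b-\phi_{j_{b+1}}'|\le\sum_{\zeta\in Z}|s-\zeta|^{-1}$. Each $\zeta$ contributes $O(\log(2L/\gamma))$ to the integral along $\Gamma$, which proves (b). $\square$

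**Lemma 7.** *Let $q=q_I+q_J$ satisfy $|q|\le1$ on $[0,1]$, and suppose (12) holds on a subset of $[0,1]$ of measure at least $1/2$. Let $S\ge1$ and $A\ge\nu$. Suppose $\ell_l(s)=\ell_l(0)(1+\theta_ls)$ with $|\theta_l|\le1/4$ and $1+\theta_lS>0$, and that $|\phi_j'(0)|+|\phi_j''(0)|\le A$ for $j\in J$. Then*

$$\log|q_J(S)|\le S\mu+O(A+\nu^4\log(AS)),\qquad\mu=\max_{j\in J}\phi_j'(1).$$

*Proof.* Put $s_l=-1/\theta_l$, omitting indices with $\theta_l=0$. Then

$$\phi_j'(s)=-g_j'(s)+\sum_l\frac{\alpha_{jl}}{s-s_l}. \tag{13}$$

The poles are real, have modulus at least 4, and lie outside $[0,S]$. For $j\in J$ and $|s|\le2$ we get $|\phi_j''(s)|\le4A$ and $|\phi_j'(s)|\le9A$. So Lemma 6 applies with $9A$ in place of $A$.

Put $\tau_0=1/(A(S+2)^2)$. Choose $\tau\in[\tau_0/2,\tau_0]$ and $S'\in[S,S+\tau^2]$ so that the lines $\operatorname{Im}s=\tau$ and $\operatorname{Re}s=S'$ are at distance at least $(AS)^{-O(1)}$ from $Z$. The rectangle $[s_0,S']\times[-\tau,\tau]$ contains $S$. Every point on the upper half of its boundary is reached from $s_0$ by going up, right and down. We claim that along such a path

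$$\int\max_{j\in J}\operatorname{Re}\big((\phi_j'-\mu)\,ds\big)\le O(A). \tag{14}$$

The ascent and the horizontal part with $\operatorname{Re}s\le1$ contribute $O(A)$. The descent contributes at most zero, because (13) gives $\operatorname{Im}\phi_j'\le0$ in the upper half-plane.

For the rest of the horizontal part, $\operatorname{Re}(\sigma+i\tau-s_l)^{-1}$ decreases in $\sigma$ on any interval where $|\sigma-s_l|\ge\tau$. So for $1\le\sigma\le S-\tau$,

$$\operatorname{Re}\phi_j'(\sigma+i\tau)\le\operatorname{Re}\phi_j'(1+i\tau)\le\mu+4A\tau.$$

This stretch contributes $O(1)$.

On the last stretch, of length at most $2\tau$, monotonicity can fail only for poles in $(S,S+2]$. Their exponents sum to at most $(S+2)^2|\phi_j''(0)|\le1/\tau_0$. For such a pole, $\operatorname{Re}(\sigma+i\tau-s_l)^{-1}$ is at most 1 when $\sigma\le S'$, and at least $-1$ when $\sigma=1$. So this stretch also contributes $O(1)$, and (14) follows.

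By Lemma 6, $\log|e^{-\mu s}q_J(s)|\le O(A+\nu^4\log(AS))$ on the upper half of the boundary. Conjugation gives the same bound on the lower half. Since $q_J$ is entire, the maximum principle finishes the proof. $\square$

The last inequality is of Markov type, and it holds under arbitrary cancellation.

**Lemma 8.** *Let $A\ge\nu$, and let $q$ be a real combination of terms that satisfy*

$$|\phi_j'(s)|\le A\Big(1+\frac1{\operatorname{dist}(s,Q^{-1}(0))}\Big)\qquad(s\in\mathbb C,\ |s|\le8).$$

*Then $\max_{[0,1]}|q''|\le\nu^{O(1)}A^4\max_{[0,1]}|q|$.*

*Proof.* Assume $|q|\le1$ on $[0,1]$. Apply Lemma 6 with $I=\emptyset$, $E=[1/4,3/4]$ and $5A$ in place of $A$. Choose $a,b,\tau\in[4,5]$ so that the lines $\operatorname{Re}s=-a$, $\operatorname{Re}s=b$ and $\operatorname{Im}s=\tau$ are at distance at least $\nu^{-7}$ from $Z$. Going up, sideways and down from $s_0$ bounds $q$ on the upper half of the boundary of $[-a,b]\times[-\tau,\tau]$. Conjugation and the maximum principle then give $|q|\le e^X$ on $|s|\le4$, with $X=\nu^{O(1)}A$.

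Let $\Psi$ be the Taylor polynomial of $q$ at 0 of degree $\lceil2X\rceil$. Cauchy's estimates give $|q-\Psi|\le1$ on $|s|\le2$. Hence $|\Psi|\le2$ and $|q''-\Psi''|\le2$ on $[0,1]$. Two applications of Markov's inequality give $|\Psi''|=O(X^4)$ there. $\square$

### 3.3 Consequences and limits

**Corollary 9.** *Let $Y\subseteq\mathbb R^k$ be a convex body, let $p$ have the form (1), and let $0<\epsilon\le1$.*

*(a) For every $t$, at most $N(\epsilon/2)$ connected components of $\{y\in Y:p(y)>t\}$ contain a point where $p\ge t+\epsilon\operatorname{range}_Y(p)$.*

*(b) There is a set $X\subseteq Y$ of $\nu^{O(k)}$ points, independent of the coefficients, such that $\max_Y|p|\le2\max_X|p|$.*

*Proof.* (a) Scale the range to 1 and apply Theorem 4 with $\epsilon/2$. In each piece $C$, the convex set $\{y\in C:L_C(y)\ge t+3\epsilon/4\}$ lies in $\{p>t\}$. It contains every point of $C$ where $p\ge t+\epsilon$. So each piece accounts for at most one component.

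(b) Scale $\max_Y|p|$ to 1 and take $\epsilon=1/8$, so that $|p-L_C|\le1/8$. In the spanner coordinates of $C$, the partial derivatives of $L_C$ have modulus at most 2. Choose one point of $C$ in each grid cube of side $1/(8k)$ that meets $C$. On the part of $C$ in such a cube, $p$ varies by at most $1/2$. $\square$

Part (a) is a coarse count in the sense of [5]. For exact counts, Khovanskii's theory [11] gives degree-free bounds that are exponential in $m^2$. The question of a polynomial bound, already for two sparse equations in two variables, is raised in [13]. We do not answer it.

The next statement shows that the size of the partition has the right form, and that the exponents must be nonnegative.

**Proposition 10.** *Consider covers of a convex body $Y$ by convex sets, on each of which $p$ is within $\epsilon\operatorname{range}_Y(p)$ of an affine function.*

*(a) For $m\ge20k$ and $\epsilon<2^{-13}/k$, some polynomial with at most $m$ monomials needs $(\Omega(m/(k\sqrt\epsilon)))^k$ sets on $[-1,1]^k$.*

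*(b) For $\epsilon<1/4$, the single term $(y_1y_2)^{-d}$ needs $\Omega(\sqrt d)$ sets on $\{y\in[1/2,2]^2:y_1y_2\ge1\}$.*

*Proof.* (a) Let $p(y)=\sum_i\cos(d\arccos y_i)$ with $d=\lfloor(m-1)/k\rfloor$. Its range is $2k$, and it has $(\Omega(d))^k$ local minima in $[-1/2,1/2]^k$. Within sup-distance $1/(4d)$ of each of them, $\nabla^2p\succeq(d^2/4)I$. The points within sup-distance $1/(8d)$ of these minima have total volume $2^{-O(k)}$. By second differences and convexity, a set of the cover that contains such a point lies within Euclidean distance $\sqrt{128k\epsilon}/d<1/(8d)$ of it. That set therefore has volume $(O(\sqrt\epsilon/d))^k$.

(b) Take the points $(e^t,e^{-t})$, $|t|\le\log2$, with $t$ spaced by $2/\sqrt d$. At these points $p=1$. At the midpoint of any two of them $y_1y_2\ge1+1/d$, so $p\le1/2$. No set of the cover contains two of the points. $\square$

## 4 Discussion

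The extension suggested in [10] was to functions that obey a Markov inequality on the whole body. The functions (1) obey no such inequality uniformly in their parameters. Up to a negligible error, they obey one on each of $\nu^{O(k)}$ convex cells. Two properties of the terms drive the argument. Rational logarithmic derivatives control cancellation, and log-concavity confines each spike to an ellipsoid.

The constant in the exponent of $m$ in (2) is large, and the factor $\log^{4k}(2/\epsilon)$ may be unnecessary. The degree still enters the cost of evaluating a sparse polynomial, through $O(mk\log d)$ multiplications. It would also enter the precision needed in a bit model, which we have not analyzed. A natural next question is whether (2) extends to sums of arbitrary log-concave terms whose logarithmic gradients are rational functions of bounded degree.
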